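\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled]{algorithm2e}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\osc}{\operatorname{osc}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{pro}[thm]{Proposition}
\newtheorem{defn}{Definition}
\newtheorem{ass}{Assumption}

\begin{document}
\title{Self-Calibrated Privacy-Preserving Empirical Risk Minimization without Gradient Bounds or Added Strong Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The privacy and risk guarantees of Li and Liu for noise-augmented empirical risk minimization (ERM) require bounds on the features, gradients and Hessians, and a strongly convex regularizer. We give an $(\epsilon,\delta)$-differentially private procedure that requires none of these. It samples from a Gibbs distribution in which each loss is clipped in a norm defined by that same distribution. Its excess risk is governed by the influence of the records actually present. The resulting bound contains the $(\epsilon,\delta)$ bound of Li and Liu as a special case, up to a constant. For convex Lipschitz losses of a linear predictor, with sub-Gaussian features and local quadratic growth of the risk, the procedure runs in polynomial time and has excess population risk $\tilde O(p/n+p^2/(n\epsilon)^2)$ once $n=\tilde\Omega(p/\epsilon)$. The feature covariance is unknown and may be arbitrarily ill-conditioned, and the loss need not be smooth. To our knowledge, an efficient guarantee of this kind with $n$ nearly linear in $p$ was known only for least squares, where it required $n=\tilde\Omega(p/\epsilon^2)$.

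\medskip\noindent\textbf{keywords}: differential privacy, empirical risk minimization, Gibbs distribution, influence, over-regularization, utility analysis
\end{abstract}

\section{Introduction}
\subsection{Background}
A procedure with differential privacy (DP) must hide every record that could appear in the data. Private ERM usually does so by bounding the gradient of every possible record and adding a strongly convex penalty. Both steps cost accuracy. The noise is scaled to records that may never occur, and the penalty shrinks the estimate even when the data determine it well.

Li and Liu \cite{LL} call the second cost over-regularization. Their noise-augmented procedure, NAPP-ERM, reduces it by letting the target regularizer supply part of the required curvature. It takes no credit for the curvature of the loss, which is typically of order $n$. We show how to use that curvature, with noise scaled to the observed records, while keeping DP for all data sets.

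\subsection{Related Work}
Objective perturbation was developed in \cite{CMS,KST} and analyzed more sharply in \cite{RKW}, where clipping handles unbounded gradients. Recent work covers finite runs of gradient descent \cite{WA} and replaces the gradient bound by a random quadratic term \cite{CC}. These methods still add or assume strong convexity. Gibbs sampling \cite{MT} is private for convex Lipschitz losses with a strongly convex regularizer \cite{Min}, and it attains the optimal worst-case risk without smoothness \cite{GLL}. Its calibration is again to the worst case.

Data-dependent calibration goes back to propose-test-release \cite{DL}. It has been applied to posterior sampling for linear regression \cite{Wang,RZW} and to generalized linear models \cite{ADT}. These methods guard against adding any record from a bounded domain, so their error depends on the conditioning of the design. Estimating a preconditioner privately takes on the order of $p^{3/2}$ samples \cite{KMS}. Other efficient methods that adapt to the design also need more than linearly many samples \cite{ABMT,CLRS}.

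The closest work filters the data stably and keeps the resulting geometry secret. This was done for means in \cite{BHS,KDH} and for least squares by Brown et al.\ \cite{ISSP}. The latter reach prediction error $\alpha$ times the noise level with
\begin{equation}\label{eq:issp}
n=\tilde O\Big(\frac p{\alpha^2}+\frac{p\sqrt{\log(1/\delta)}}{\alpha\epsilon}+\frac{p\log^2(1/\delta)}{\epsilon^2}\Big).
\end{equation}
Their filters rely on the algebra of least squares. We take from \cite{BHS,ISSP} the plan of combining stable weights with a private test, and from \cite{BHS} the form of the score in Eq~\eqref{eq:score}. Downweighting risky records in a posterior was proposed in \cite{SWH}, with an asymptotic privacy guarantee.

\subsection{Contributions}
We introduce \emph{Self-Calibrated Privacy-Preserving ERM (SCPP-ERM)}. Its new ingredient is a fixed-point equation for the record weights, whose solution is stable for any loss.

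First, Theorem~\ref{thm:dp} gives the $(\epsilon,\delta)$-DP conclusion of \cite[Theorem 4]{LL} for this procedure, with no convexity, differentiability, gradient or Hessian bound, or added curvature. Second, for convex problems, Theorem~\ref{thm:risk} and Corollary~\ref{cor:lev} replace the worst-case constant in \cite[Theorem 8]{LL} by the influence of the observed records. Third, Theorem~\ref{thm:sc} gives a sample complexity nearly linear in $p$, and free of the condition number, for a class that includes logistic and median regression. For linear models it removes the last term of Eq~\eqref{eq:issp}. All results concern $\delta>0$. We do not improve the pure DP statements of \cite{LL}.

\section{Preliminaries}
\begin{defn}[\textbf{$(\epsilon,\delta)$-DP} \cite{DKMMN}]
Two data sets of size $n$ are neighbors if they differ in one record. A mechanism $\mathcal R$ is $(\epsilon,\delta)$-DP if $\Pr(\mathcal R(\D)\in A)\le e^\epsilon\Pr(\mathcal R(\D')\in A)+\delta$ for all neighbors $\D,\D'$ and events $A$.
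\end{defn}
Throughout, $0<\epsilon\le1$ and $0<\delta<1/2$. For data $\D=(d_1,\dots,d_n)$ and weights $w\in[0,1]^n$, write $l_i=l(\cdot|d_i)$ and
\[
U_w(\theta)=\sum_{i=1}^nw_il_i(\theta)+\Lambda R(\theta),\qquad J_w=U_w/n,\qquad J=J_\one .
\]
The ERM problem is to minimize $J$ over $\Theta\subset\mathbb R^p$.

Li and Liu assume convex losses with gradients bounded by $\zeta$ (their $\zeta_1\zeta_2$) and rank-one Hessians bounded by $\zeta_3$. They enlarge the regularizer to be $2\Lambda_0$-strongly convex, with $\Lambda_0\ge\zeta_3/\epsilon$. For $(\epsilon,\delta)$-DP, the proof of their Theorem 8 bounds the excess empirical risk, with probability $1-\pi$, by
\begin{equation}\label{eq:LL}
O\Big(\frac{\zeta^2}{\Lambda_0}\cdot\frac{p\log(1/\delta)\log(1/\pi)}{n\epsilon^2}\Big)+\text{the cost of enlarging the regularizer}.
\end{equation}
Our standing assumption is the following.
\begin{ass}\label{ass:1}
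$\Theta$ is compact and convex with nonempty interior. The functions $R$ and $l(\cdot|d)$ are continuous on $\Theta$.
\end{ass}
No bound uniform in $d$ is assumed, and $\Theta$ may be an arbitrarily large ball. To each record $d$ we attach a continuous \emph{gauge} $\phi_d$, depending on $d$ alone, such that
\begin{equation}\label{eq:gauge}
|l(\theta|d)-l(\theta'|d)|\le|\phi_d(\theta)-\phi_d(\theta')|\quad\text{for all }\theta,\theta'\in\Theta .
\end{equation}
The loss itself is always a gauge. If $d=(x,y)$ and the loss is a $1$-Lipschitz function of $x^T\theta$, then $\phi_d(\theta)=x^T\theta$ is a linear gauge. We write $\phi_i=\phi_{d_i}$ and $\osc f=\max_\Theta f-\min_\Theta f$.

\section{Self-Calibrated Privacy-Preserving ERM}
Let $\mu_{\tau,w}$ be the distribution on $\Theta$ with density proportional to $e^{-\tau U_w}$. A larger \emph{precision} $\tau$ means less noise. The procedure chooses among $M$ public precisions $\tau_m=2^{m-1}\tau_1$, $1\le m\le M$. Its other public parameters are
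\begin{equation}\label{eq:par}
q\ge\log(5M/\delta),\qquad K=\frac{32q}{\epsilon},\qquad\gamma=\frac1{50K}.
\end{equation}
All proofs are in the supplementary materials.

\subsection{Influence of a Record}
For a distribution $\mu$ on $\Theta$, a bounded function $f$, and independent $\theta,\theta'\sim\mu$, put
\begin{align*}
\psi_\mu(f)&=\log\E_\mu e^f+\log\E_\mu e^{-f}=\log\E\cosh\big(f(\theta)-f(\theta')\big),\\
\|f\|_\mu&=\inf\{a>0:\psi_\mu(f/a)\le q\}.
\end{align*}
The functional $\psi_\mu$ is convex and even, and vanishes on constants. Hence $\|\cdot\|_\mu$ is a seminorm. The second formula for $\psi_\mu$ shows that $\|f\|_\mu\le\osc f$ and $\|l_i\|_\mu\le\|\phi_i\|_\mu$.

Call $\nu$ a \emph{$t$-tilt} of $\mu$ if $d\nu\propto e^g\,d\mu$ for a bounded $g$ with $\|g\|_\mu\le t$. A small tilt changes neither the seminorm nor any probability by much.
\begin{lem}[\textbf{tilting}]\label{lem:tilt}
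If $\nu$ is a $t$-tilt of $\mu$ and $t\le1/12$, then for every bounded $f$ and event $A$,
\begin{gather}
e^{-3t}\|f\|_\mu\le\|f\|_\nu\le e^{3t}\|f\|_\mu,\label{eq:norm}\\
\nu(A)\le e^{qt}\mu(A)^{1-t}\le e^{2qt}\big(\mu(A)+e^{-q}\big).\label{eq:prob}
\end{gather}
\end{lem}
Eq~\eqref{eq:norm} is a quantitative form of the equivalence of exponential Orlicz norms in \cite{PS}. Eq~\eqref{eq:prob} is the usual H\"older bound for R\'enyi divergences \cite{Mir}. We define the \emph{influence} of record $i$ as
\[
s_i(\tau,w)=\tau\|\phi_i\|_{\mu_{\tau,w}} .
\]
By the triangle inequality, $\mu_{\tau,w'}$ is a tilt of $\mu_{\tau,w}$ of size $\sum_i|w_i'-w_i|\,s_i(\tau,w)$.

\subsection{Reweighting Scheme}
We want each weighted influence $w_is_i$ to be at most $\gamma$. The influences depend on the weights, so clipping them leads to the fixed-point equation
\begin{equation}\label{eq:fix}
w=T_\tau(w),\qquad T_\tau(w)_i=\min\{1,\gamma/s_i(\tau,w)\},
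\end{equation}
with $\gamma/0=\infty$. A solution is \emph{admissible} if at most $K$ of its entries are below one. There is at most one such solution, by part (a) below. If it exists, define
\begin{equation}\label{eq:score}
S_\tau(\D)=\min\Big\{\frac K2,\ \inf_{j\in[0,\infty)}\Big(j+\#\big\{i:s_i(\tau,w)>\gamma e^{-1+j/K}\big\}\Big)\Big\}.
\end{equation}
Otherwise let $S_\tau(\D)=K/2$. If all $s_i(\tau,\one)\le\gamma/e$, then $w=\one$ and $S_\tau(\D)=0$. Also,
\begin{equation}\label{eq:few}
S_\tau(\D)<K/2\quad\Longrightarrow\quad\#\{i:s_i(\tau,w)>\gamma e^{-1/2}\}<K/2,
\end{equation}
and all records outside this set have weight one.

\begin{pro}[\textbf{stable weights}]\label{pro:stable}
Let Assumption~\ref{ass:1} hold, let $\tau>0$, and let $\D,\D'$ be neighbors.
\begin{itemize}
\item[(a)] $\D$ has at most one admissible weight vector. We denote the corresponding distribution by $\mu^\D_\tau$.
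\item[(b)] If $S_\tau(\D)<K/2$, then $\mu^{\D'}_\tau$ exists and is a $3\gamma$-tilt of $\mu^\D_\tau$.
\item[(c)] $|S_\tau(\D)-S_\tau(\D')|\le2$.
\end{itemize}
\end{pro}
Replacing one record can alter up to $K$ weights. Part (b) says that their combined effect is at most that of three clipped records, however extreme the new record is.

\subsection{Computational Algorithm}
Let $\mathcal G=\{\tau_12^{j/(50p)}:j\in\mathbb Z\}$. This grid contains every $\tau_m$.

\begin{algorithm}[ht]
\caption{SCPP-ERM}\label{alg}
\KwIn{data $\D$; $\epsilon,\delta,\tau_1,M$; the parameters in Eq~\eqref{eq:par}}
Let $Q_m=\max\{S_\tau(\D):\tau\in\mathcal G,\ \tau\le\tau_m\}$ for $1\le m\le M$, with $Q_0=0$ and $Q_{M+1}=K/2$\;
Let $u(m)=\max\{Q_m-K/4,\ K/4-Q_{m+1}\}$ for $0\le m\le M$\;
Draw $m$ with probability proportional to $e^{-\epsilon u(m)/8}$\;
If $m=0$ or $Q_m=K/2$, abstain. Otherwise release $m$ and $\hat\theta^*\sim\mu^\D_{\tau_m}$\;
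\end{algorithm}

The weights and scores are never released. The maximum in line 1 exists because $S_\tau(\D)=0$ for small $\tau$. Taking this maximum lets us solve Eq~\eqref{eq:fix} by raising $\tau$ along the grid and iterating $T_\tau$ from the previous solution.

\begin{pro}[\textbf{running time}]\label{pro:time}
Under Assumption~\ref{ass:1}, let the losses and $\Lambda R$ be convex and given by evaluation oracles, and let the gauges be linear. Let $\Theta$ be given by a membership oracle and concentric inner and outer balls. Let $B\ge2$ bound both the ratio of their radii and $\tau_M(\osc\Lambda R+\sum_i\osc\phi_i)$. Then Algorithm~\ref{alg} can be simulated within total variation $2\delta$, using $\mathrm{poly}(n,p,M,K,1/\delta,\log B)$ oracle calls and arithmetic operations.
\end{pro}
The bound $B$ may be computed from the data, since the law being simulated does not depend on it.

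\subsection{Guarantees of DP in SCPP-ERM}
\begin{thm}[\textbf{DP guarantees}]\label{thm:dp}
Under Assumption~\ref{ass:1}, Algorithm~\ref{alg} is $(\epsilon,\delta)$-DP. The simulation in Proposition~\ref{pro:time} is $(\epsilon,9\delta)$-DP.
\end{thm}
The first statement covers unpenalized linear and Poisson regression with unbounded features and outcomes. It also covers non-convex losses and penalties such as SCAD.

\section{Utility Analysis}
In this section the losses and $\Lambda R$ are convex.

\subsection{Excess Risk Bound}
Define the \emph{critical precision} of the data by
\[
\tau^*(\D)=\min\big\{\tau\in\mathcal G:\max_is_i(\tau,\one)>\gamma/e\big\},
\]
with $\min\emptyset=\infty$. It involves only the unweighted Gibbs distributions and the records in $\D$. It is unchanged by an affine reparametrization of the problem.

\begin{thm}[\textbf{excess risk bound}]\label{thm:risk}
Let Assumption~\ref{ass:1} hold and let $\tau_1<\tau^*(\D)$. With probability at least $1-\delta-\pi$, Algorithm~\ref{alg} does not abstain, fewer than $16q/\epsilon$ of its weights $w_i$ are below one, and
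\[
J_w(\hat\theta^*)-\min_\Theta J_w\le\frac{4\,(p+\log(1/\pi))}{n\min\{\tau^*(\D),\,2\tau_M\}} .
\]
If $\tau_M<\tau^*(\D)$, then $J_w=J$ on the same event.
\end{thm}

Write $\|v\|_H=(v^THv)^{1/2}$.
\begin{cor}[\textbf{leverage bound}]\label{cor:lev}
Suppose that $U_\one(\theta)-\frac12\|\theta\|_H^2$ is convex on $\Theta$ for some $H\succ0$, and that $\phi_1,\dots,\phi_n$ are $\sqrt h$-Lipschitz for $\|\cdot\|_H$. Both $H$ and $h$ may depend on $\D$. Let $\bar\tau=q\gamma^2/(e^2h)$. If $\tau_1\le\bar\tau\le\tau_M$, then with probability at least $1-\delta-\pi$,
\begin{equation}\label{eq:lev}
J(\hat\theta^*)-\min_\Theta J\le Ch\cdot\frac{q\,(p+\log(1/\pi)+q)}{n\epsilon^2},
\end{equation}
where $C$ is an absolute constant. If $M=1$, the summand $q$ can be dropped.
\end{cor}
In the setting of \cite{LL}, use the enlarged regularizer and take $H=2\Lambda_0I$, $h=\zeta^2/(2\Lambda_0)$, $M=1$ and $q=\log(5/\delta)$. Then Eq~\eqref{eq:lev} gives Eq~\eqref{eq:LL} without the restriction $\Lambda_0\ge\zeta_3/\epsilon$. This special case also follows from \cite{GLL}. The gain over both papers is that $H$ may include the curvature of the data and need not be known. For the gauges $x_i^T\theta$, the constant $h=\max_ix_i^TH^{-1}x_i$ is a maximal leverage. It is of order $p/n$ when $H$ is comparable to $\sum_ix_ix_i^T$ and the design is balanced.

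\subsection{Sample Complexity}
Logistic loss has almost no curvature over most of a large $\Theta$, and absolute loss is piecewise linear. For such losses we bound $\tau^*(\D)$ directly.

\begin{ass}\label{ass:2}
The records $(x_i,y_i)$ are i.i.d., $\Lambda=0$, the loss is a convex $1$-Lipschitz function of $x^T\theta$, and the gauge is $x^T\theta$. The matrix $\Sigma=\E xx^T$ is nonsingular. There are $\kappa,c_0,\sigma>0$ and $\theta^0\in\Theta$ such that
\begin{itemize}
\item[a)] $(\E|x^Tv|^k)^{1/k}\le\kappa\sqrt k\,\|v\|_\Sigma$ for all $v$ and all $k\ge1$;
\item[b)] the excess population risk $\LL(\theta)=\E[l(\theta|d)-l(\theta^0|d)]$ satisfies $\LL(\theta)\ge c_0\Psi(\|\theta-\theta^0\|_\Sigma)$ on $\Theta$, where $\Psi(r)=\min\{r^2/\sigma,r\}$.
\end{itemize}
\end{ass}

\begin{thm}[\textbf{sample complexity of SCPP-ERM}]\label{thm:sc}
Under Assumptions~\ref{ass:1} and~\ref{ass:2}, there are $c_1,C_1,C>0$, depending only on $\kappa$ and $c_0$, for which the following holds. Let $V$ be the diameter of $\Theta$ in $\|\cdot\|_\Sigma$, and put
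\[
P=p+q,\qquad a=\frac Pn+\frac{qP^2}{n^2\epsilon^2},\qquad\bar\tau=\frac{c_1}\sigma\min\Big\{1,\frac{n\epsilon^2}{qP}\Big\}.
\]
Suppose that $\tau_1\le\bar\tau\le\tau_M$, $q\ge C_1\log\big(nM\log(3+V/\sigma)/\delta\big)$, and $n\ge C_1P\sqrt q/\epsilon$. Then with probability at least $1-2\delta$ over the data and the algorithm,
\[
\LL(\hat\theta^*)\le C\sigma a\qquad\text{and}\qquad\|\hat\theta^*-\theta^0\|_\Sigma\le C\sigma\sqrt a .
\]
\end{thm}
Thus an excess risk $\varrho\le\sigma$ is reached at a sample size of order
\begin{equation}\label{eq:ss}
\frac{P\sigma}\varrho+\frac P\epsilon\sqrt{\frac{q\sigma}\varrho}.
\end{equation}
The algorithm is given neither $\Sigma$ nor $\sigma$. The diameter $V$ and the ratio $\tau_M/\tau_1$ enter only through iterated logarithms. Theorem 10 of \cite{LL} does not assume growth. Its optimally tuned bound has terms of order $\varrho^{-2}$ and $(\epsilon\varrho)^{-1}$, multiplied by powers of $\zeta\|\theta^0\|_2$. A linear change of coordinates can make that product arbitrarily large, while Eq~\eqref{eq:ss} is unchanged.

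\section{Examples}
Assumption~\ref{ass:2}a and the Paley--Zygmund inequality give $\Pr(|x^Tv|\ge\|v\|_\Sigma/2)\ge\omega$ for every $v$, where $\omega=9/(256\kappa^4)$. This verifies Assumption~\ref{ass:2}b in two standard models.

\subsection{Linear Regression}
Let $y=x^T\theta^0+\xi$. Suppose $\xi$ is independent of $x$, has median zero, and has density at least $f_0/\sigma$ on $[-\sigma,\sigma]$. Gaussian and Cauchy errors both qualify. For the absolute loss, $\E(|\xi-t|-|\xi|)\ge f_0\Psi(|t|)$, so we may take $c_0=f_0\omega/4$. For $\alpha\le1$, Theorem~\ref{thm:sc} gives $\|\hat\theta^*-\theta^0\|_\Sigma\le\alpha\sigma$ with
\[
n=O\Big(\frac P{\alpha^2}+\frac{P\sqrt q}{\alpha\epsilon}\Big).
\]
For constant $\alpha$, this improves Eq~\eqref{eq:issp} by a factor $1/\epsilon$, up to logarithms. The squared error matches, up to powers of $q$, the lower bound $\sigma^2(p/n+p^2/(n\epsilon)^2)$ of \cite{CWZ}, which holds already for well-conditioned designs when $\delta\le n^{-1-\Omega(1)}$.

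\subsection{Logistic Regression}
Let $\theta^0\in\Theta$ minimize the population logistic risk over $\mathbb R^p$, with $\|\theta^0\|_\Sigma\le B_0$. The model may be misspecified. The gradient of the risk vanishes at $\theta^0$, so $\LL(\theta)$ is the expected Bregman divergence of the loss between $x^T\theta$ and $x^T\theta^0$. By Chebyshev's inequality, $|x^T\theta^0|\le B_0\sqrt{2/\omega}$ with probability at least $1-\omega/2$. On this event the divergence is at least a constant times $\min\{t^2,|t|\}$, where $t=x^T(\theta-\theta^0)$. Hence Assumption~\ref{ass:2}b holds with $\sigma=1$ and $c_0=c_0(\kappa,B_0)$. The excess risk is $\tilde O(p/n+p^2/(n\epsilon)^2)$ for every covariance $\Sigma$.

\section{Discussion}
Under approximate DP, the noise can be scaled to the observed records, and the data can supply all of the curvature. The argument uses only that a small tilt changes every influence by a small relative amount, which is why it needs no derivatives.

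The results have limits. Polynomial time is proved only for convex objectives with linear gauges. The output is a draw from a density, so a lasso penalty does not produce exact zeros. The constants are large, and we report no experiments. For least squares, the method of \cite{ISSP} is much faster and needs no bounded parameter set.

\newpage
\setcounter{section}{0}
\renewcommand\thesection{S.\arabic{section}}
\begin{center}\large\textbf{Supplementary Materials}\end{center}

We use throughout that $q>1$, $K>50$ and $K\gamma=0.02$.

\section{Proof of Lemma~\ref{lem:tilt}}
\begin{proof}
We may assume $t>0$ and $\E_\mu g=0$. Jensen's inequality gives $\E_\mu e^g\ge1$ and $\E_\mu e^{-g/t}\ge1$. Since $\psi_\mu(g/t)\le q$, it follows that $\E_\mu e^{g/t}\le e^q$. By H\"older's inequality, for $F\ge0$,
\begin{equation}\label{eq:holder}
\E_\nu F\le\E_\mu(Fe^g)\le e^{qt}\big(\E_\mu F^{1/(1-t)}\big)^{1-t}.
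\end{equation}
Taking $F=1_A$ gives the first inequality in Eq~\eqref{eq:prob}. The second follows from $z^{1-t}\le e^{qt}z$ at $z=\mu(A)+e^{-q}$.

Next take $F=e^{\pm(1-t)f}$ in Eq~\eqref{eq:holder}. This gives
\[
\psi_\nu((1-t)f)\le(1-t)\psi_\mu(f)+2qt .
\]
If $\|f\|_\mu\le(1-2t)/(1-t)$, convexity gives $\psi_\mu(f)\le q(1-2t)/(1-t)$, so the right side is at most $q$. By homogeneity, $\|f\|_\nu\le\|f\|_\mu/(1-2t)$ for all $f$. In particular, $\mu$ is a $t/(1-2t)$-tilt of $\nu$. The argument so far holds for any tilt of size below $1/2$, so exchanging the two measures gives $\|f\|_\mu\le\frac{1-2t}{1-4t}\|f\|_\nu$. Both factors are at most $1+3t$ when $t\le1/12$.
\end{proof}

\section{Proof of Proposition~\ref{pro:stable}}
Fix $\tau$ and drop it from the notation. A record with a constant gauge has no effect on any distribution, and $T$ gives it weight one. We ignore such records, so all $s_i$ are positive. The map $z\mapsto\min\{0,\log\gamma-z\}$ is $1$-Lipschitz. Hence, for $b=\min\{1,\gamma/s\}$ and $b'=\min\{1,\gamma/s'\}$,
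\begin{equation}\label{eq:clip}
|b-b'|\le\max\{b,b'\}\,|\log s-\log s'| .
\end{equation}

\begin{lem}[\textbf{contraction}]\label{lem:con}
Let $v\in[0,1]^n$ and let $I$ be a set of at most $K$ indices. Suppose that $v_is_i(v)\le2\gamma$ on $I$, and that $v_i=1$ and $s_i(v)\le\gamma e^{-1/4}$ off $I$. Put
\begin{align*}
\mathcal B&=\{w\in[0,1]^n:\ w_i=1\text{ off }I,\ w_is_i(v)\le2\gamma\text{ on }I\},\\
\mathsf d(w,w')&=\textstyle\sum_{i\in I}|w_i-w_i'|\,s_i(v).
\end{align*}
Then $T$ maps $\mathcal B$ into itself and contracts $\mathsf d$ by a factor $1/10$. Its fixed point $\bar w\in\mathcal B$ is admissible, and $\mathsf d(\bar w,v)\le\frac{10}9\mathsf d(T(v),v)$.
\end{lem}
\begin{proof}
The set $\mathcal B$ contains $v$ and has diameter at most $2K\gamma=0.04$. For $w\in\mathcal B$, the seminorms of $\mu_w$ and $\mu_v$ therefore agree within a factor $e^{0.12}$, by Eq~\eqref{eq:norm}. So
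\begin{equation}\label{eq:slack}
s_i(w)\le\gamma e^{-0.13}\ \text{ off }I,\qquad T(w)_i\,s_i(v)\le\gamma e^{0.12}\ \text{ on }I .
\end{equation}
This shows $T(w)\in\mathcal B$. For $w,w'\in\mathcal B$, the distribution $\mu_{w'}$ is a tilt of $\mu_w$ of size $e^{0.12}\mathsf d(w,w')\le1/12$. By Eqs~\eqref{eq:norm}, \eqref{eq:clip} and \eqref{eq:slack},
\[
\mathsf d(T(w),T(w'))\le K\gamma e^{0.12}\cdot3e^{0.12}\,\mathsf d(w,w')\le\mathsf d(w,w')/10 .
\]
Banach's fixed-point theorem gives the rest.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pro:stable}]
(a) Let $w,w'$ be admissible, and let $I$ be the set where either is below one. Then $|I|\le2K$. The distribution with weights $\min\{w_i,w_i'\}$ is a $0.04$-tilt of both $\mu_w$ and $\mu_{w'}$. Hence $s_i(w)\le e^{0.24}s_i(w')$ for all $i$, and
\[
t:=\sum_{i\in I}|w_i-w_i'|s_i(w)\le\sum_{i\in I}\max\{w_i,w_i'\}s_i(w)\le2K\gamma e^{0.24}<0.06 .
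\]
Since $\mu_{w'}$ is a $t$-tilt of $\mu_w$, we have $|\log s_i(w)-\log s_i(w')|\le3t$. Eq~\eqref{eq:clip} now gives $t\le0.06\cdot3t$. So $t=0$ and $w=w'$.

(b) Say the data sets differ in record 1, and use primes for quantities computed from $\D'$. Let $w$ be admissible for $\D$, and set
\[
v=(0,w_2,\dots,w_n),\qquad I=\{1\}\cup\{i:s_i(w)>\gamma e^{-1/2}\}.
\]
By Eq~\eqref{eq:few}, $|I|\le K$. The distribution $\mu'_v=\mu_v$ is a $\gamma$-tilt of $\mu_w$, so $|\log s_i'(v)-\log s_i(w)|\le3\gamma$ for $i\ge2$. Thus Lemma~\ref{lem:con} applies to $\D'$, $v$ and $I$.

Record 1 contributes at most $\gamma$ to $\mathsf d(T'(v),v)$. By Eq~\eqref{eq:clip}, each other record in $I$ contributes at most $\gamma e^{3\gamma}\cdot3\gamma$. The total is at most $1.07\gamma$. Hence $\D'$ has an admissible $w'$ with $\mathsf d(w',v)\le1.2\gamma$. Adding the two tilts, and measuring both in the seminorm of $\mu_w$, gives size at most $\gamma+1.2\gamma e^{3\gamma}\le3\gamma$.

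(c) By symmetry it suffices to show $S(\D')\le S(\D)+2$. This is trivial if $S(\D)=K/2$. Otherwise (b) gives $s_i'(w')\le e^{9\gamma}s_i(w)\le e^{1/K}s_i(w)$ for $i\ge2$. So the count in Eq~\eqref{eq:score} for $\D'$ at $j+1$ exceeds the count for $\D$ at $j$ by at most one.
\end{proof}

\section{Proof of Proposition~\ref{pro:time}}
We first record a standard estimate. Let $U_w$ be convex and $Y=\tau(U_w-\min_\Theta U_w)$. Shrink $\Theta$ by a factor $1-t$ about a minimizer. Convexity gives $\int_\Theta e^{-Y}\ge(1-t)^p\int_\Theta e^{-(1-t)Y}$, that is,
\begin{equation}\label{eq:energy}
\E_{\mu_{\tau,w}}e^{tY}\le(1-t)^{-p},\qquad0<t<1 .
\end{equation}
Since $Y\ge0$, the choice $t=1/(2p)$ shows $\|\tau U_w\|_{\mu_{\tau,w}}\le2p$.

We use the log-concave algorithms of \cite{LV} in the following form. Let $F$ be convex on $\Theta$ and given by an evaluation oracle. In time polynomial in $p$, $1/\eta$, $\log(1/\eta')$, $\log B$ and $\log(2+\osc F)$, one can estimate $\int_\Theta e^{-F}$ within a factor $e^{\pm\eta}$ with probability $1-\eta'$. In the same time one can sample from the normalized density within total variation $\eta$.

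\begin{proof}
Let $\eta=c\delta/K$ for a small absolute constant $c$. Choose $\eta'$ so that all of the polynomially many estimates below succeed with probability at least $1-\delta/2$.

\emph{Influences.} Let $\mu=\mu_{\tau,w}$ with $\tau\le\tau_M$, and let $\phi_i$ be nonconstant. Then $1/\|\phi_i\|_\mu$ is the positive root of $\psi_\mu(t\phi_i)=q$. The copies of $\Theta$ shrunk by $1/4$ about a maximizer and a minimizer of $\phi_i$ each have $\mu$-measure at least $e^{-B}4^{-p}$. Hence
\[
\tfrac t2\osc\phi_i-2B-3p\le\psi_\mu(t\phi_i)\le t\osc\phi_i .
\]
The two balls determine $\osc\phi_i$ within a factor $B$, so the root is located within a factor $\mathrm{poly}(B,p)$. Because $\phi_i$ is linear, $\psi_\mu(t\phi_i)$ is determined by three log-concave integrals. Because $\psi_\mu(t\phi_i)/t$ is nondecreasing, an additive error in $\psi_\mu$ causes a relative error of at most the same order in the root. Bisection therefore computes $s_i(\tau,w)$ within a factor $e^{\pm\eta}$ in polynomial time.

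\emph{One grid step.} For $\tau\le\tau_M\gamma/(eB)$ the weights are $\one$ and the score is zero. There are $O(p\log(KB))$ grid points between this value and $\tau_M$.

Suppose that $S_\tau(\D)<K/2$, with admissible vector $w$, and that the $s_i(\tau,w)$ are known within $e^{\pm2\eta}$. Let $I$ be the set in Eq~\eqref{eq:few}. The next grid point is $\tau'=(1+\beta)\tau$, where $\beta\le1/(50p)$. The distribution $\mu_{\tau',w}$ is a tilt of $\mu_{\tau,w}$ of size $2p\beta\le0.04$, so $s_i(\tau',w)\le e^{0.14}s_i(\tau,w)$. Hence Lemma~\ref{lem:con} applies at $\tau'$ with $v=w$. By Proposition~\ref{pro:stable}(a), its fixed point $\bar w$ is the admissible vector at $\tau'$.

The weights computed from the known approximate influences lie in $\mathcal B$. Iterate $T_{\tau'}$ from them, using influences accurate within $e^{\pm\eta}$. The slack in Eq~\eqref{eq:slack} keeps the iterates in $\mathcal B$, and each step adds an error of at most $2K\gamma\eta=\eta/25$ in $\mathsf d$. After $O(\log(1/\eta))$ steps the iterate is within $\eta/10$ of $\bar w$. By Eq~\eqref{eq:norm}, its computed influences are then within $e^{\pm2\eta}$ of $s_i(\tau',\bar w)$. So errors do not accumulate along the grid.

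\emph{Output.} Since $j$ in Eq~\eqref{eq:score} is real, each computed score is within $2K\eta$ of the true one. Continue while the computed score is below $K/2-2K\eta$, which ensures the hypothesis of the grid step. Once it is not, stop and set all remaining $Q_m$ to $K/2$. Every $Q_m$ is then accurate within $4K\eta\le2$. So the law of $m$ is accurate within $O(K\eta)$ in total variation.

The decision to abstain can be wrong only if $Q_m\ge K/2-2$. By Eq~\eqref{eq:sel} below, this has probability at most $\delta$. In the remaining case with $m\ge1$, the computed weights define an $\eta$-tilt of $\mu^\D_{\tau_m}$. By Eq~\eqref{eq:prob} and $z^{1-\eta}\le z+\eta$, this tilt changes probabilities by $O(q\eta)$. We sample from it within total variation $\eta$. For small $c$ the errors sum to at most $2\delta$.
\end{proof}

\section{Proof of Theorem~\ref{thm:dp}}
\begin{proof}
By Proposition~\ref{pro:stable}(c), each $Q_m$, and so each $u(m)$, changes by at most 2 between neighbors. Hence $\Pr_\D(m)\le e^{\epsilon/2}\Pr_{\D'}(m)$. The largest $m$ with $Q_m\le K/4$ has $u(m)\le0$. Since $\epsilon K/32=q$, for $z\ge0$ we have
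\begin{equation}\label{eq:sel}
\Pr\big(u(m)\ge K/4-z\big)\le(M+1)e^{-q+\epsilon z/8}.
\end{equation}
Call $m$ safe if $Q_m(\D)<K/2-2$. Under $\D$, an unsafe index is drawn with probability at most $(M+1)e^{1/4}e^{-q}$.

Let $\nu_m^\D$ be the law of the output given $m$. For $m=0$, both data sets abstain. For a safe $m\ge1$, neither does. In that case Proposition~\ref{pro:stable}(b), applied from $\D'$, shows that $\mu^\D_{\tau_m}$ is a $3\gamma$-tilt of $\mu^{\D'}_{\tau_m}$. As $6q\gamma\le\epsilon/2$, Eq~\eqref{eq:prob} gives, for every safe $m$ and event $A$,
\[
\nu_m^\D(A)\le e^{\epsilon/2}\nu_m^{\D'}(A)+e^{1/2}e^{-q}.
\]
Averaging over $m$,
\[
\Pr\nolimits_\D(A)\le e^\epsilon\Pr\nolimits_{\D'}(A)+\big(e^{1/2}+(M+1)e^{1/4}\big)e^{-q}.
\]
The last term is at most $5Me^{-q}\le\delta$. A simulation within total variation $2\delta$ on every input adds at most $2\delta(1+e^\epsilon)<8\delta$.
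\end{proof}

\section{Proofs of Theorem~\ref{thm:risk} and Corollary~\ref{cor:lev}}
\begin{proof}[Proof of Theorem~\ref{thm:risk}]
By Eq~\eqref{eq:sel}, $u(m)<K/4$ with probability at least $1-\delta$. Then $Q_m<K/2$ and $Q_{m+1}>0$. The score vanishes at all grid points below $\tau^*(\D)$. So either $m=M$ or $\tau_{m+1}\ge\tau^*(\D)$. In both cases $m\ge1$ and $\tau_m\ge\min\{\tau^*(\D)/2,\tau_M\}$.

By Eq~\eqref{eq:few}, fewer than $K/2=16q/\epsilon$ weights are below one. None is if $\tau_M<\tau^*(\D)$. Finally, Eq~\eqref{eq:energy} with $t=1/2$ and Markov's inequality give $Y(\hat\theta^*)\le2(p+\log(1/\pi))$ with probability at least $1-\pi$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lev}]
The potential of $\mu=\mu_{\tau,\one}$ is $\tau$-strongly convex for $\|\cdot\|_H$. For such a measure, every $\sqrt h$-Lipschitz $f$ satisfies $\log\E_\mu e^{t(f-\E_\mu f)}\le t^2h/(2\tau)$ for all real $t$ \cite{BL}. Hence $\psi_\mu(t\phi_i)\le t^2h/\tau$ and $s_i(\tau,\one)\le\sqrt{\tau h/q}$. This gives $\tau^*(\D)>\bar\tau$.

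Let $\hat\theta$ minimize $U_\one$ on $\Theta$, and put $G=U_\one(\hat\theta^*)-U_\one(\hat\theta)$ and $\Delta=4(p+\log(1/\pi))/\bar\tau$. Strong convexity gives $\|\hat\theta^*-\hat\theta\|_H\le\sqrt{2G}$. On the event of Theorem~\ref{thm:risk},
\[
G\le\Delta+\sum_i(1-w_i)\,|l_i(\hat\theta^*)-l_i(\hat\theta)|\le\Delta+\frac K2\sqrt{2hG}\le\Delta+\frac G2+\frac{K^2h}4 .
\]
So $G\le2\Delta+K^2h/2$, which is Eq~\eqref{eq:lev}. If $M=1$, then $\tau_M=\bar\tau<\tau^*(\D)$ and $G\le\Delta$.
\end{proof}

\section{Proof of Theorem~\ref{thm:sc}}
\begin{proof}
Write $r(\theta)=\|\theta-\theta^0\|_\Sigma$ and $\LL_n(\theta)=J(\theta)-J(\theta^0)$. Constants $c,C$ depend only on $\kappa$ and $c_0$. In Steps 1 and 2 they do not depend on $c_1\le1$ or $C_1$. We choose $c_1$ small and then $C_1$ large.

\emph{Step 1: growth of the empirical risk.} Let $\varsigma_i$ be independent random signs. Both $\Sigma^{-1/2}x$ and $n^{-1/2}\sum_i\varsigma_i\Sigma^{-1/2}x_i$ are sub-Gaussian with constant $C$ in every direction. By a $1/2$-net of the unit sphere, their Euclidean lengths have $L^q$ norm at most $C\sqrt P$. In particular, with probability at least $1-ne^{-q}$,
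\begin{equation}\label{eq:xnorm}
\max_i\|\Sigma^{-1/2}x_i\|_2\le C\sqrt P .
\end{equation}
Symmetrization and contraction \cite[Lemma 6.3 and Theorem 4.12]{LT} give, for every $r_0>0$,
\[
\Big\|\sup_{r(\theta)\le r_0}|\LL_n(\theta)-\LL(\theta)|\Big\|_{L^q}\le\frac{4r_0}n\Big\|\,\big\|\textstyle\sum_i\varsigma_i\Sigma^{-1/2}x_i\big\|_2\Big\|_{L^q}\le Cr_0\sqrt{P/n}.
\]
Apply Markov's inequality at $r_0=\sigma2^{-j}$ for $0\le j\le\lceil\log_2n\rceil$. Outside an event of probability $(\log_2n+2)e^{-q}$, every $\theta$ with $r=r(\theta)\le\sigma$ satisfies
\[
|\LL_n(\theta)-\LL(\theta)|\le C(r+\sigma/n)\sqrt{P/n}\le c_0r^2/(2\sigma)+C\sigma P/n .
\]
Therefore
\begin{equation}\label{eq:local}
\LL_n(\theta)\ge\tfrac12\LL(\theta)-C\sigma P/n\quad\text{whenever }r(\theta)\le\sigma .
\end{equation}
For large $C_1$ this gives $\LL_n\ge c_0\sigma/4$ where $r=\sigma$. By convexity, $\LL_n\ge c_0r/4$ where $r\ge\sigma$. Hence
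\begin{equation}\label{eq:growth}
\LL_n(\theta)\ge\tfrac{c_0}4\Psi(r(\theta))-C\sigma P/n\quad\text{for all }\theta\in\Theta .
\end{equation}
The same argument applies to the sample without record $i$. Let $\mathcal E_i$ be the event that Eq~\eqref{eq:growth} holds for that sample. It is independent of $x_i$.

\emph{Step 2: $\tau^*(\D)>\bar\tau$ with high probability.} Fix $i$ and a grid point $\tau\le\bar\tau$. Let $\mu$ be the Gibbs distribution at precision $\tau$ without record $i$, and let $Y$ be its potential, shifted to have minimum zero. Condition on the other records and assume $\mathcal E_i$. Since $Y(\theta)\ge Y(\theta)-Y(\theta^0)$, Eq~\eqref{eq:growth} gives
\[
\Psi(r(\theta))\le C\big(\sigma P/n+Y(\theta)/(\tau n)\big).
\]
Now $\Psi(r)\le z$ implies $r\le z+\sqrt{\sigma z}$. Using $\tau\sigma\le1$, we obtain
\[
\tau r(\theta)\le C\rho\Big(1+\frac{Y(\theta)}P\Big),\qquad\rho=\frac Pn+\sqrt{\frac{\tau\sigma P}n}\le\frac{b\,\epsilon}{\sqrt q},
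\]
where $b=1/C_1+\sqrt{c_1}$ is as small as we wish.

Let $\lambda=2e/\gamma=3200eq/\epsilon$. Take independent $\theta,\theta'\sim\mu$, and put $W=Y(\theta)+Y(\theta')$ and $v=\lambda\tau(\theta-\theta')$. Then
\begin{equation}\label{eq:v}
\|v\|_\Sigma\le Cb\sqrt q\,(1+W/P).
\end{equation}
We bound $\exp\psi_\mu(\lambda\tau\phi_i)=\E_{\theta,\theta'}\cosh(x_i^Tv)$ in two parts.

On $\{W\le16P\}$ we average over $x_i$, which is independent of $\mu$. Assumption~\ref{ass:2}a and $(2k)!\ge k!\,k^k$ give $\E_{x_i}\cosh(x_i^Tv)\le\exp(2\kappa^2\|v\|_\Sigma^2)$. By Eq~\eqref{eq:v}, this is at most $e^{q/8}$ for small $b$. By Fubini's theorem and Markov's inequality, with probability at least $1-e^{-q/2}$ over $x_i$,
\[
\E_{\theta,\theta'}\big[\cosh(x_i^Tv);\,W\le16P\big]\le e^{5q/8}.
\]
On $\{W>16P\}$, Eqs~\eqref{eq:xnorm} and \eqref{eq:v} give $|x_i^Tv|\le Cb\sqrt{q/P}\,W\le W/4$. So, by Eq~\eqref{eq:energy},
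\[
\E_{\theta,\theta'}\big[\cosh(x_i^Tv);\,W>16P\big]\le e^{-4P}\,\E e^{W/2}\le e^{-4P}4^p\le1 .
\]
The two parts sum to at most $e^q$, as $q\ge2$. Thus $\tau\|\phi_i\|_\mu\le\gamma/(2e)$. Restoring record $i$ is then a $\gamma$-tilt of $\mu$, so $s_i(\tau,\one)\le e^{3\gamma}\gamma/(2e)\le\gamma/e$.

Small precisions need no probabilistic argument beyond Eq~\eqref{eq:xnorm}. It gives $s_i(\tau,\one)\le\tau\osc\phi_i\le C\tau\sqrt PV$, which is at most $\gamma/e$ for $\tau\le c\gamma/(\sqrt PV)$. Since $\sqrt P/\gamma\le Cn$, at most $Cp\log(2+nV/\sigma)$ grid points lie between this value and $\bar\tau$. Take a union bound over these points, all $i$, and the events of Step 1. As $p\le n$, the total failure probability is at most
\[
Cn^3\log(3+V/\sigma)\,e^{-q/2}\le\delta/2
\]
for large $C_1$. Outside this event, $\tau^*(\D)>\bar\tau$ and Eqs~\eqref{eq:xnorm}--\eqref{eq:growth} hold.

\emph{Step 3: the error.} Apply Theorem~\ref{thm:risk} with $\pi=e^{-q}\le\delta/2$. With overall probability at least $1-2\delta$,
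\[
J_w(\hat\theta^*)-J_w(\theta^0)\le4P/(n\bar\tau)\le4\sigma a/c_1 .
\]
Let $r=r(\hat\theta^*)$. By Eq~\eqref{eq:xnorm}, restoring the fewer than $K/2$ reduced weights changes the left side by at most $CK\sqrt P\,r/n\le C\sqrt a\,r$, where we used $q\le P$. So $\LL_n(\hat\theta^*)\le C\sigma a+C\sqrt a\,r$. Eq~\eqref{eq:growth} then gives
\[
\Psi(r)\le C\sigma a+C\sqrt a\,r .
\]
Since $a\le2/C_1$, this rules out $r>\sigma$ for large $C_1$. For $r\le\sigma$ it gives $r\le C\sigma\sqrt a$. Hence $\LL_n(\hat\theta^*)\le C\sigma a$, and Eq~\eqref{eq:local} gives $\LL(\hat\theta^*)\le C\sigma a$.
\end{proof}

\end{document}
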